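# Fast Algorithms for Globally Optimal Running Myriad and M-Filters by Bridge Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a *Weighted Myriad Filter* is the global minimizer of a nonconvex sum of $N$ terms. Fixed point search spends order $N^2$ operations on each output and may stop at the wrong local minimum, while the available global methods solve every window afresh. This paper shows that, for windows with a bounded number of weight changes or with a standard taper, the global minimum can be tracked at a cost that grows more slowly than any power of $N$. The main tool is *bridge search*, which discards candidate regions by means of polynomials tangent to several parts of the objective function.

For any continuous piecewise polynomial cost function with a fixed degree and number of pieces, convex or not, an exact M-estimate of location is maintained in $2^{O(\sqrt{\log N})}$ worst-case operations per insertion or deletion of a sample. The weighted myriad and the symmetric α-stable maximum likelihood estimate are maintained to objective error $\epsilon$ in $O((N/\epsilon)^\delta\log^{1+\delta}\Delta)$ operations and cost function evaluations, for any fixed $\delta>0$. Here $\Delta$ is the dynamic range of the data. For rectangular, triangular, Hann and Hamming windows, the myriad filter needs an average of $\epsilon^{-1}\log^{O(1)}(N\Delta/\epsilon)$ operations per output. All three algorithms are deterministic and causal, and none assumes a statistical model for the signal.

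## 1 Introduction

Linear filters perform poorly when a signal is corrupted by occasional large impulses. The usual remedy replaces the average over a sliding window by a robust estimate of location. The running median owes part of its success to its low cost: consecutive windows share almost all their samples, and an output can be updated in $O(\log N)$ operations for a window of length $N$ (see [1]).

Stronger rejection of outliers requires a nonconvex cost function. Examples are the redescending M-estimators of Tukey and Hampel [2], and the *weighted myriad*, which is designed for α-stable noise [3]. Their objective functions can have order $N$ local minima. A single new sample can change the depths of all of these and move the global minimum to a distant location.

Kalluri and Arce [4] identified computation as the main obstacle to myriad filtering. They proved the convergence of a fixed point iteration and proposed to start it from the input samples. This takes order $N^2$ operations per output, and it need not find the global minimum (see Section 5). Polynomial root finding and branch-and-bound search [5] are global, but they treat each window separately and so cost at least $N$ operations per output. Sequential approximations [6] reuse earlier outputs without a global guarantee. Tabulating the objective on a uniform grid permits updates, at a cost proportional to the dynamic range, which is very large for impulsive data.

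In this paper, we show that global optimality is compatible with fast updates. Table 1 places the results beside those for the mean and the median.

| Filter | Cost Function $\rho(v)$ | Operations per Output |
|---|---|---|
| Mean | $v^2$ | $O(1)$ |
| Median | $\lvert v\rvert$ | $O(\log N)$ |
| Tukey, Hampel, truncated quadratic | piecewise polynomial | $2^{O(\sqrt{\log N})}$, exact (Theorem 4.1) |
| Myriad, α-stable likelihood | $-\log f_\alpha(v)$ | $O((N/\epsilon)^\delta\log^{1+\delta}\Delta)$ (Theorem 4.2) |
| Myriad | $\log(1+v^2)$ | $O(\epsilon^{-1}\log^6(N\Delta/\epsilon))$, average (Theorem 4.3) |

Table 1: Running filters with equal weights (objective error $\epsilon$, dynamic range $\Delta$, any fixed $\delta>0$).

The underlying problem is to maintain the minimum of a function with $n$ pieces while polynomials of degree $d$ are added on intervals. For $d=1$, the convex hull structure of Overmars and van Leeuwen [7] solves it in $O(\log^2 n)$ time by storing common tangents, called *bridges*. Recent refinements for piecewise affine updates appear in [8], and an extension to pseudo-lines in [9]. These methods rely on two curves crossing at most once. For curves of higher degree there are fast static emptiness structures [10], but adding a polynomial on an interval invalidates such a structure. The standard repair, which keeps $\sqrt n$ static groups, costs at least about $\sqrt n$ per operation. We know of no earlier subpolynomial bound for $d\ge2$. Theorem 3.1 provides one for every fixed $d$.

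Several ingredients are classical. The existence of our bridges is a form of the common tangent theorem for separated convex sets [11]. The cells used for approximation are those of the fast multipole method [12], and Appendix B uses the Faber–Schauder expansion. The new steps are the search and update procedures of Section 3 and the refresh schedule of Algorithm III.

Section 2 states the problem, and Section 3 develops bridge search. The filtering algorithms follow in Section 4. Section 5 gives two examples, the second of which shows why the window shape is restricted.

## 2 The Running Weighted Myriad

Given samples $x_i$ and scales $S_i>0$, an M-estimate of location minimizes the *objective function*

$$Q(\theta)\;\triangleq\;\sum_i\rho\!\left(\frac{x_i-\theta}{S_i}\right)\tag{1}$$

over a fixed compact interval $\Theta$ containing the samples. If $\rho$ is even and nondecreasing in $|v|$, this is also the minimum over $\mathbb R$. The weighted myriad has $\rho(v)=\log(1+v^2)$ and $S_i=K/\sqrt{w_i}$, where $K$ is the linearity parameter and $w_i$ is the weight.

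In the *dynamic problem*, pairs $(x_i,S_i)$ are inserted and deleted in any order, starting from the empty set. At most $N\ge2$ pairs are present at once, and an estimate is required after each update. In the *filtering problem*, the weights $w_0,\dots,w_{N-1}\ge0$ belong to the lags, and the output at time $t$ minimizes

$$Q_t(\theta)\;\triangleq\;\sum_{i=0}^{N-1}\rho\!\left(\frac{\sqrt{w_i}\,(x_{t-i}-\theta)}{K}\right).\tag{2}$$

Terms preceding the start of the signal are omitted. If the weights form $r$ constant runs, one step of the filter amounts to at most $r$ deletions and $r$ insertions.

For $0<\epsilon\le1/2$, call $\hat\theta$ an *$\epsilon$-solution* if $Q(\hat\theta)\le\min_\Theta Q+\epsilon$. The sum is not divided by $N$, so the likelihood of the entire window is within a factor $e^{-\epsilon}$ of its global maximum. The guarantee concerns this value. When two distant minima are nearly tied, either may be returned.

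For approximate computation we assume known bounds on the sample range and on the smallest scale. After a shift and a change of units,

$$S_i\ge1,\qquad x_i\in\Theta=[0,\Delta],\tag{3}$$

where the *dynamic range* $\Delta\ge2$ is a power of two. In (2) this means $K=1$ and $w_i\le1$. We write $\Lambda\triangleq\log(N\Delta/\epsilon)$.

Call $\rho\in C^\infty(\mathbb R)$ *log-smooth* if there are constants $C_k$ with $|\rho^{(k)}(v)|\le C_k(1+|v|)^{-k}$ for all $k\ge1$. For $x\in\Theta$ and $0<\gamma\le1$, let $\mathcal W_\gamma(x)$ be the partition of $\Theta$ obtained by bisecting each cell $J$ until

$$|J|\;\le\;\gamma\,(1+\operatorname{dist}(x,J)).\tag{4}$$

**Proposition 2.1** *Assume (3).*

*(a) The myriad cost function is log-smooth. So is $-\log f_\alpha$, where $f_\alpha$ is the standard symmetric α-stable density and $0<\alpha<2$.*

*(b) $\mathcal W_\gamma(x)$ has $O(\gamma^{-1}\log(\Delta/\gamma))$ cells.*

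*(c) Let $\rho$ be log-smooth, $S\ge1$ and $d\ge1$. On each cell of $\mathcal W_\gamma(x)$, the function $\rho((x-\theta)/S)$ is within $C_{d+1}\gamma^{d+1}$ of its polynomial interpolant at $d+1$ equally spaced points.*

**Proof:**

(a) The myriad is the case $\alpha=1$, up to an additive constant. For $v>0$, rotate the contour in $\pi f_\alpha(v)=\operatorname{Re}\int_0^\infty e^{iuv-u^\alpha}du$ to the ray $\arg u=\pi/4$. On this ray $\int e^{iuv}du=i/v$ is purely imaginary, so

$$\pi f_\alpha(v)=\operatorname{Re}\int e^{iuv}\left(e^{-u^\alpha}-1\right)du .$$

Also $|e^{-u^\alpha}-1|\le|u|^\alpha$ and $|e^{iuv}|=e^{-|u|v/\sqrt2}$ there. Differentiation gives $f_\alpha^{(k)}(v)=O(v^{-1-\alpha-k})$. The density is even, smooth and positive, and $f_\alpha(v)\sim c_\alpha|v|^{-1-\alpha}$ with $c_\alpha>0$ [13]. Hence $f_\alpha^{(j)}/f_\alpha=O((1+|v|)^{-j})$. The $k$th derivative of $\log f_\alpha$ is a linear combination of products of these ratios, with orders summing to $k$.

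(b) A cell is bisected only if $|J|>\gamma$ and $\operatorname{dist}(x,J)<|J|/\gamma$. There are $O(1/\gamma)$ such cells of each length.

(c) The derivative of order $d+1$ is at most $C_{d+1}(S+|x-\theta|)^{-d-1}$ in absolute value. Apply the Lagrange remainder formula and (4). ∎

## 3 Bridge Search for Global Minimization

Fix $d\ge1$, and let $\mathcal P_d$ be the real polynomials of degree at most $d$. Implied constants may depend on $d$.

### 3.1 Bridge Formulation

For a nonempty compact set $A$ in the $(\theta,y)$ plane, let $I(A)$ be the smallest interval containing its projection on the $\theta$ axis. Sets are *separated* if these intervals are pairwise disjoint. A polynomial $g$ is *below* $A$ if $g(\theta)\le y$ for all $(\theta,y)\in A$. It *supports* $A$ if, in addition, equality holds at some point, called a *contact*.

Suppose that $g$ and $\tilde g$ both support $A$. Then $g\ge\tilde g$ at a contact of $g$, and $g\le\tilde g$ at a contact of $\tilde g$. Therefore

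$$g-\tilde g\ \text{ has a zero in }\ I(A).\tag{5}$$

**Lemma 3.1** *Separated sets $A_0,\dots,A_d$ have exactly one common supporting polynomial in $\mathcal P_d$, called their* bridge.

**Proof:** Define the continuous map $\Psi:\mathcal P_d\to\mathbb R^{d+1}$ by $\Psi_j(g)=\max_{(\theta,y)\in A_j}(g(\theta)-y)$. A bridge is a zero of $\Psi$.

If $\Psi(g)=\Psi(\tilde g)$, then $g$ and $\tilde g$ support the same vertical translate of each $A_j$. By (5), their difference has $d+1$ zeros. Thus $\Psi$ is injective, and its image is open by invariance of domain.

If $\Psi(g)$ ranges over a bounded set, then $g$ is bounded at some point of each $I(A_j)$. These points are at least a fixed distance apart, so Lagrange interpolation bounds the coefficients of $g$. Hence the image is also closed, and $\Psi$ is a bijection. ∎

The next lemma shows that an inequality checked at only $d+1$ points extends to one entire set.

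**Lemma 3.2** *Let $\ell$ be the bridge of $A_0,\dots,A_d$, and choose one contact in each set. If $g\in\mathcal P_d$ is below these contacts, then $g\le\ell$ throughout $I(A_j)$ for some $j$. In particular, $g$ is below $A_j$.*

**Proof:** Otherwise, in each $I(A_j)$, the difference $g-\ell$ is positive somewhere and nonpositive at the contact. It is then a nonzero member of $\mathcal P_d$ with $d+1$ zeros, which is impossible. ∎

We use Lemma 3.2 both to find minima and to find new bridges. The following notion covers the two tasks. A *sweep* over an interval $I$ is a family $\mathcal G\subset\mathcal P_d$ such that

- (i) distinct members never meet over $I$, so they are ordered from lower to higher;
- (ii) every nonempty compact set $A$ with $I(A)\subset I$ is supported by a member $g_A$.

The member $g_A$ is unique by (5). Comparison at its contact shows that

$$g\in\mathcal G\ \text{ is below }A\iff g\le g_A\ \text{ on }I.\tag{6}$$

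Consequently, $g_{A\cup A'}$ is the lower of $g_A$ and $g_{A'}$.

The constant polynomials form a sweep, in which $g_A$ is the minimum height of $A$. The polynomials supporting $d$ given separated sets form a sweep over any interval $I$ disjoint from their intervals. Indeed, (ii) is Lemma 3.1. For (i), the difference of two members already has $d$ zeros outside $I$, by (5).

### 3.2 Search and Maintenance of Bridges

An *arc* is the graph of a specified member of $\mathcal P_d$ over a compact interval, which may be a single point. A *chain* is a list of arcs whose intervals satisfy $\max I_k\le\min I_{k+1}$ and $\max I_k<\min I_{k+2}$. Consecutive arcs need not join continuously.

We store a chain at the leaves of a balanced tree of height $h$, with at most $2B$ children per node. Let $A_v$ be the union of the arcs under node $v$. Divide the children of each node into $\kappa=2$ *classes*, the odd-numbered and the even-numbered. The sets in one class are separated. If all the intervals of the chain are disjoint, we use a single class ($\kappa=1$).

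Each internal node has a *table* with one entry for every choice of $d+1$ children from one class. The entry consists of one *witness arc* from each chosen child, containing a contact of their bridge. By Lemma 3.1, the witnesses have the same bridge as the children.

Bridges are never computed explicitly. Each polynomial used below is named as the bridge of $d+1$ arcs, or as the constant supporting one arc. The only test needed is whether one such polynomial is at most another throughout a given interval. This is a first-order statement of fixed size about the endpoints and coefficients involved. By the Tarski–Seidenberg theorem [14], it is equivalent to a fixed Boolean combination of polynomial sign conditions. It therefore takes $O(1)$ additions, subtractions, multiplications and comparisons, with no assumption of general position.

Let $\mathcal G$ be a sweep over an interval containing $I(A_v)$. To *probe* an arc $E$ is to obtain $g_E$. The following procedure finds $g_{A_v}$.

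**Bridge Search at node $v$**

**Step 1:** If $v$ is a leaf, probe its arc and return the result.

**Step 2:** While some class has more than $d$ remaining children, choose $d+1$ of them and probe their witnesses. Let $g$ be the lowest result, and let $\ell$ be the bridge of the witnesses. Discard one chosen child $u$ for which $g\le\ell$ on $I(A_u)$.

**Step 3:** Search the remaining children recursively. Return the lowest of all results from Steps 2 and 3, with the arc whose probe produced it.

**Lemma 3.3** *If the tables in the subtree of $v$ are correct, bridge search returns $g_{A_v}$ and an arc containing one of its contacts. It uses $O(R)$ probes and other operations, where $R\triangleq B(h+1)(\kappa d)^h$.*

**Proof:** In Step 2, $g$ is below all the witnesses by (6). Lemma 3.2 supplies a child $u$ to discard, and (6) gives $g\le g_{A_u}$. By induction, the search of each remaining child $u$ returns $g_{A_u}$. The final result is therefore no higher than $g_{A_u}$ for any child, so it is no higher than $g_{A_v}$. It is also no lower, since it equals $g_E$ for an arc $E\subset A_v$. This arc contains a contact.

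Each visited node accounts for $O(B)$ probes and other operations, and for at most $\kappa d$ recursive calls. Hence at most $(h+1)(\kappa d)^h$ nodes are visited. ∎

The number of recursive calls is independent of $B$. A wide and shallow tree can therefore be searched quickly. It remains to construct its tables quickly.

**Lemma 3.4** *Let $A_0,\dots,A_d$ be separated, each being an arc or the set of a node whose subtree has correct tables. Witness arcs for their bridge can be found in $O(R^{d+1})$ operations.*

**Proof:** We show by induction that $O(R^j)$ operations suffice when $j$ of the sets are not single arcs. For $j=0$, the arcs are their own witnesses.

Otherwise, let $A_0$, say, be the set of a node. Search that node with the sweep of polynomials supporting $A_1,\dots,A_d$. A probe of an arc $E$ asks for the bridge of $E,A_1,\dots,A_d$. By induction, its witnesses are found in $O(R^{j-1})$ operations. By Lemma 3.3, the lowest of $O(R)$ probes supports $A_0$ as well as the other sets. The witnesses of that probe are the required arcs. ∎

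**Theorem 3.1** *Fix $d\ge1$. Consider an initially empty chain that never has more than $n$ arcs, where $n\ge2$. The permitted operations are to read, insert or delete an arc, to add a member of $\mathcal P_d$ to all arcs in a contiguous range, and to report an arc containing a lowest point of the chain.*

*(a) Each operation can be performed deterministically in $2^{O(\sqrt{\log n})}$ worst-case time.*

*(b) If $d=1$ and the intervals are always pairwise disjoint, $O(\log^3n)$ time suffices.*

**Proof:** See Appendix A.

**Remark** Part (b) is not new, and the method of [7, 8] saves a logarithm. It is included because it follows from the same proof and is needed below.

## 4 Fast Running Filter Algorithms

Suppose first that each term of (1) is a continuous piecewise polynomial. We represent the graph of $Q$ by a chain, initially the zero polynomial on $\Theta$. At each breakpoint we keep a count of the terms that use it.

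**Bridge Search Algorithm I (BS–I)**

**Step 1:** To insert a term, split the chain at its breakpoints and increase their counts. Add each of its polynomial pieces to the corresponding range of arcs.

**Step 2:** To delete a term, subtract its pieces and decrease the counts. Merge the two arcs at each breakpoint whose count becomes zero.

**Step 3:** Report an arc containing a lowest point.

**Theorem 4.1** *Fix $d$. Consider a sum of at most $N$ continuous functions on a compact interval, each having at most $m$ polynomial pieces of degree at most $d$. After any insertion or deletion, BS–I returns a polynomial piece of the sum on which its global minimum is attained. It uses $m\,2^{O(\sqrt{\log(Nm)})}$ operations in the worst case.*

**Proof:** The chain has at most $Nm$ arcs, and after each update their union is the graph of the sum. When a count becomes zero, no remaining term changes its formula at that point. The two adjacent arcs then have the same polynomial and can be merged. Each update uses $O(m)$ operations of Theorem 3.1(a). ∎

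The estimate itself is an endpoint of the reported piece or a critical point of its polynomial. The theorem covers Tukey's biweight ($d=6$), and Hampel's estimator and the truncated quadratic ($d=2$), with arbitrary scales. It also gives the exact global mode of a univariate kernel density estimate with a continuous piecewise polynomial kernel. The operation count does not depend on the dynamic range.

For the myriad, we first approximate each term. Because any fixed degree is allowed, few pieces are needed even at high accuracy.

**Bridge Search Algorithm II (BS–II)**

**Step 1:** Choose $d\ge4/\delta$, and the largest $\gamma\le1$ with $C_{d+1}\gamma^{d+1}\le\epsilon/(3N)$. Replace each term by its interpolants on the cells of $\mathcal W_\gamma(x_i)$.

**Step 2:** Maintain the sum of these approximations by BS–I.

**Step 3:** Bisect the reported arc repeatedly, keeping a half that contains a lowest point. When its interval has length at most $\epsilon/(3C_1N)$, output an endpoint.

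**Theorem 4.2** *Fix a log-smooth $\rho$ and $0<\delta\le1$, and assume (3). After any insertion or deletion, BS–II returns an $\epsilon$-solution using*

$$O\!\left((N/\epsilon)^\delta\log^{1+\delta}\Delta\right)\tag{7}$$

*operations and evaluations of $\rho$ in the worst case. This applies to the weighted myriad, and to the symmetric α-stable maximum likelihood estimate with known scales and fixed $0<\alpha<2$.*

**Proof:** By Proposition 2.1(c), every arc is within $\epsilon/3$ of $Q$ on its closed interval. The abscissa of a lowest point therefore has objective value at most $\min Q+2\epsilon/3$. Since $|Q'|\le C_1N$, Step 3 adds at most $\epsilon/3$. It takes $O(\Lambda)$ bisections.

By Proposition 2.1(b), each term has $m=O((N/\epsilon)^{\delta/2}\log\Delta)$ pieces. The bound of Theorem 4.1 is $O(m(Nm)^{\delta/4})$, which is within (7). ∎

A tapered window changes every weight at every step, so Theorem 4.2 gives no saving for it. The changes are small, however, and the third algorithm exploits this.

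Consider a block of $2\lambda$ consecutive lags with midpoint $\mu$, where $\lambda\in\{\frac12,1,\frac32,\dots\}$. Call it *smooth* if its weights are $w_i=\omega((i-\mu)/\lambda)$, where $\omega$ is analytic on the disc $|u|\le2$, real on the real axis, and satisfies

$$|\omega(u)-\omega(0)|\;\le\;\omega(0)/4\qquad(|u|\le2).\tag{8}$$

A window has *order* $r$ if it is divided into $r$ smooth blocks. The blocks and the Taylor coefficients of their functions $\omega$ are regarded as part of the filter specification.

The rectangular window has order 1, and the Hamming window has order $O(1)$. The triangular and Hann windows have order $O(\log N)$. To see this, divide each half of the window into blocks whose lengths are a small fixed fraction of their distances from the nearer end, using single lags next to the ends. Every window has order at most $N$.

**Bridge Search Algorithm III (BS–III)**

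**Step 1:** On each cell of $\mathcal W_{1/16}(x_\tau)$ and each smooth block, expand the contribution of sample $x_\tau$ as a polynomial in $t$ and $\theta$. For every cell, keep the sum of these polynomials and a bound on its accumulated change.

**Step 2:** Represent each cell's sum by piecewise linear details at levels $k=0,1,\dots$, with $2^k$ pieces at level $k$. Refresh level $k$ only when the accumulated change reaches a new multiple of $3^k\eta$, for a tolerance $\eta$.

**Step 3:** Store the resulting approximation at its knots, using Theorem 3.1(b). Output a lowest knot.

The factor 3 lies between 2, the growth rate of the cost of a level, and 4, the decay rate of its amplitude. The total work and the total error are then both geometric series.

**Theorem 4.3** *Consider the weighted myriad filter (2) with a window of order $r$, and assume (3). On every signal of length at least $N$, BS–III causally outputs an $\epsilon$-solution at every time. It uses an average of $O(r\Lambda^6/\epsilon)$ operations per output, counting a logarithm as one operation.*

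**Proof:** See Appendix B, which also specifies the steps in full.

**Computational Complexity:** Table 2 collects the bounds for filtering.

| Algorithm | Cost Function | Window | Operations per Output |
|---|---|---|---|
| BS–I (exact) | fixed, continuous, piecewise polynomial | $r$ constant runs | $r\,2^{O(\sqrt{\log N})}$, worst case |
| BS–II | log-smooth | $r$ constant runs | $O(r(N/\epsilon)^\delta\log^{1+\delta}\Delta)$, worst case |
| BS–III | myriad | order $r$ | $O(r\Lambda^6/\epsilon)$, average |

Table 2: Complexities of the bridge search algorithms.

BS–I and BS–II do not depend on very long numbers. Their tests evaluate fixed polynomials in endpoints and in sums of at most $N$ input coefficients. Thus BS–I needs only $O(W+\log N)$-bit words for $W$-bit fixed point inputs. In BS–II the interpolants can be rounded to $O(\Lambda)$ bits after halving $\gamma$, since its proof does not use continuity between pieces.

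## 5 Examples

The two examples below are analytical. The first concerns the need for a global method, and the second concerns arbitrary windows.

**Example 1:** Let $N=2m+2$ with $m\ge1$, and let $s=1/(2N)$. At each of the points $\pm1$, place one sample of scale $s$ and $m$ samples of scale 1. For the myriad,

$$e^{Q(\theta)}\;\propto\;\left[(\theta^2+s^2-1)^2+4s^2\right](\theta^4+4)^m .$$

The fixed point map $T(\theta)$ of [4] is the mean of the samples with weights $1/(S_i^2+(x_i-\theta)^2)$. For $\theta\in[1-s,1]$, the total weight at $-1$ is at most $N/2$, and that at $+1$ is at least $1/(2s^2)$. Hence $0\le1-T(\theta)\le2Ns^2=s$.

By symmetry, every iteration started at a sample remains in $1-s\le|\theta|\le1$. There $\theta^4\ge1/2$, so

$$Q(\theta)-Q(0)\;\ge\;m\log(9/8)-2\log(2N).$$

Both search algorithms of [4] thus miss the maximum likelihood by a factor exponential in $N$, for any number of iterations. The weights can be arranged in two runs, so BS–II and BS–III apply with $r=2$.

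**Example 2:** The $(\min,+)$-convolution of two sequences is $c_k=\min_i(a_i+b_{k-i})$. A truly subquadratic algorithm for it was found only recently [15], and to our knowledge no almost linear one is known. A myriad filter with irregular weights can compute it.

**Proposition 5.1** *The $(\min,+)$-convolution of two integer sequences of length $n$, with entries bounded by $n^{O(1)}$, reduces in $n\log^{O(1)}n$ time to finding $\epsilon$-solutions for a weighted myriad filter on a signal of length $O(n)$. The instance has $N=6n$, $\epsilon^{-1}=n^{O(1)}$ and $\Delta=n^{O(1)}$, and its numbers have $O(\log n)$ bits.*

**Proof:** See Appendix C.

Suppose that the per-output bound (7) held on $O(\Lambda)$-bit words for arbitrary windows and every $\delta>0$. Then this convolution could be computed in time $O(n^{1+\delta})$ for every $\delta>0$. This is a barrier to removing the factor $r$, although it is not an unconditional lower bound.

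## 6 Conclusion

This paper studied the cost of keeping a nonconvex location estimate globally optimal as its samples change. Polynomial bridges restrict a search to a bounded number of children at each node of a wide tree, and the same search recomputes the bridges. This gives exact updates in subpolynomial worst-case time for fixed continuous piecewise polynomial cost functions. For the myriad filter with standard windows and a fixed objective error, the average cost per output is polylogarithmic in the window length and the dynamic range.

The results are asymptotic. The algorithms have not been implemented, and the constants of BS–I and BS–II grow rapidly with the degree. It remains open whether Theorem 3.1 holds with polylogarithmic time for $d\ge2$, and whether the factor $1/\epsilon$ in Theorem 4.3 can be made polylogarithmic.

## A Proof of Theorem 3.1

Use a $(B,2B)$-tree [16] with $B\ge2$. All leaves have the same depth, and each internal node other than the root has between $B$ and $2B$ children. Thus $h\le1+\log_Bn$. An insertion or deletion restructures $O(1)$ nodes per level, all on the search path or siblings of its nodes. Each node stores the endpoints of $I(A_v)$.

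Each node also holds a *tag* in $\mathcal P_d$. The actual polynomial of an arc is the sum of the tags from the root to its leaf. The table at $v$ stores copies of its witness arcs with the tags of $v$ and its ancestors subtracted. A search accumulates tags as it descends, so it recovers any witness in $O(1)$ time.

Adding one polynomial to $d+1$ sets adds it to their bridge and preserves the abscissae of the contacts. Therefore a change to the tag of $v$ leaves every table in the subtree of $v$ correct.

For a range addition, write the range as a disjoint union of $O(Bh)$ subtrees attached to two root-to-leaf paths. Add the polynomial to the tags of their roots. Only tables on the two paths can become incorrect.

For an insertion or deletion, work downward through the nodes on the search path and the siblings involved. Add the tag of each such internal node to the tags of its children, and reset its own tag to zero. Then restructure the tree. Again only $O(h)$ tables are affected, and the ancestors of an affected node are also affected.

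Rebuild the affected tables from the bottom upward. When a node is reached, all tables strictly below it are correct. Lemma 3.4 therefore computes each of its $O(B^{d+1})$ entries. An update costs

$$O\!\left(h\,B^{d+1}R^{d+1}\right),\qquad R=B(h+1)(\kappa d)^h.\tag{9}$$

An arc is read along one path. A lowest point is found in $O(R)$ operations by Lemma 3.3, with the sweep of constants.

(a) Take $B=2^{\lceil\sqrt{\log_2n}\,\rceil}$. Then $h\le1+\sqrt{\log_2n}$, and (9) is $2^{O(\sqrt{\log n})}$.

(b) Take $B=2$. Since $\kappa d=1$, we have $R=O(\log n)$, and (9) is $O(\log^3n)$. ∎

**Remark** In fixed point arithmetic, tags and stored witness coefficients may be kept modulo the word range. Only the recovered coefficients of actual arcs enter a test, so the word length does not grow with the number of updates.

## B Proof of Theorem 4.3

Produce the outputs in groups of $N$ consecutive times. For each group, start an empty structure $N-1$ steps earlier, or at the start of the signal, and include only the samples received from then on. Such a *pass* has fewer than $2N$ steps. It suffices to bound its cost by $O(Nr\Lambda^6/\epsilon)$. Cells are taken to be open on the right, except at $\Delta$.

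**Polynomial terms.** Fix a sample $x_\tau$, a smooth block, and a cell $J\in\mathcal W_{1/16}(x_\tau)$ with center $z$ and half-length $s$. Put $y=z-x_\tau$, $u=(t-\tau-\mu)/\lambda$ and $\theta=z+sv$. While the lag $t-\tau$ is in the block, the sample contributes $\log F(u,v)$ on $J$, where

$$F(u,v)=1+\omega(u)(y+sv)^2,\qquad |u|,|v|\le1 .$$

Write $\omega_0=\omega(0)$ and $F_0=1+\omega_0y^2$. From (8) and $w_i\le1$ we get $\omega_0\le4/3$, and hence $\omega_0(1+y^2)\le\frac43F_0$.

For complex $|u|,|v|\le2$, condition (4) gives $|sv|\le(1+|y|)/16$. Thus $|(y+sv)^2-y^2|\le\frac{33}{128}(1+y^2)$, and

$$|F-F_0|\;\le\;\tfrac14\,\omega_0y^2+\tfrac54\cdot\tfrac{33}{128}\,\omega_0(1+y^2)\;\le\;\tfrac34F_0 .$$

It follows that $\log(F/F_0)$ is analytic and bounded by 2 on this polydisc. By Cauchy's estimate, its coefficient of $u^jv^l$ is at most $2^{1-j-l}$ in absolute value.

Truncate the series of $\log F$ at degree $q=O(\Lambda)$ in each variable, with $q$ chosen so that the error on $[-1,1]^2$ is at most $2^{3-q}\le\epsilon/(8N)$. Call the resulting polynomial a *term*. It is *active* for the $2\lambda$ steps in which its lag is in the block. A pass has $O(Nr\Lambda)$ terms.

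Let $G_{J,t}$ be the sum of the active terms of cell $J$, regarded as zero outside $J$. For each $\theta$, each sample in the window has exactly one active term whose cell contains $\theta$. Therefore

$$\Big|Q_t-\sum_JG_{J,t}\Big|\;\le\;\epsilon/8.\tag{10}$$

**Accumulated change.** For functions of $v\in[-1,1]$, let $\|G\|=\max\{\sup|G|,\sup|G''|\}$. We have $0\le\log F_0=O(\Lambda)$. Together with the coefficient bounds, this gives an absolute constant $C$ such that a term has norm at most $C\Lambda$ and changes by at most $C/\lambda$ in norm between consecutive active times.

Define $\Phi_J(t)$ to be zero before the pass. At each step, increase it by $C\Lambda$ for every term of $J$ that becomes active or expires, and by $C/\lambda$ for every active term of $J$. Then

$$\|G_{J,t}-G_{J,t'}\|\;\le\;\Phi_J(t)-\Phi_J(t')\qquad(t'\le t).\tag{11}$$

Each term contributes $O(\Lambda)$ in total. At the end of the pass,

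$$\sum_J\Phi_J=O(Nr\Lambda^2).\tag{12}$$

**Refresh schedule.** Let $L_k$ denote piecewise linear interpolation at $2^k+1$ equally spaced points of $[-1,1]$. Put $D_0=L_0$ and $D_k=L_k-L_{k-1}$, so that $G=\sum_kD_kG$. For $k\ge1$ we have $D_kG=L_k(G-L_{k-1}G)$. The error bound for linear interpolation then gives

$$\sup|D_kG|\;\le\;2\cdot4^{-k}\|G\|,\tag{13}$$

and this also holds for $k=0$.

Cells have length at least $1/16$, so each $\theta$ lies in at most $H=5+\log_2\Delta$ distinct cells. Set $\eta=\epsilon/(64H)$. The stored detail of $J$ at level $k$ is initially zero. Replace it by $D_kG_{J,t}$ whenever $\lfloor\Phi_J(t)/(3^k\eta)\rfloor$ changes.

Since the last such refresh, $\Phi_J$ has increased by less than $3^k\eta$. By (11) and (13), the stored details of $J$ sum to within

$$\sum_{k\ge0}2\cdot4^{-k}3^k\eta=8\eta$$

of $G_{J,t}$. Let $\tilde Q_t$ be the sum of all stored details. With (10), we obtain

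$$|\tilde Q_t-Q_t|\;\le\;8\eta H+\epsilon/8\;=\;\epsilon/4.\tag{14}$$

**Accuracy.** Let $Z$ contain $0$, $\Delta$ and all interpolation points used so far. Store the points $(z,\tilde Q_t(z))$, $z\in Z$, as a chain of single-point arcs, and output the abscissa of a lowest one.

Between consecutive knots, $\tilde Q_t$ is affine. Since $Q_t$ is continuous, that affine function is within $\epsilon/4$ of $Q_t$ on the closed interval. Its minimum is at an endpoint, so some knot satisfies $Q_t(z)\le\min Q_t+\epsilon/2$. By (14), choosing the knot by $\tilde Q_t$ loses at most another $\epsilon/2$.

**Cost.** Level $k$ of $J$ is refreshed at most $\Phi_J/(3^k\eta)$ times and has $2^k$ pieces. By (12), the total number of refreshed pieces is at most

$$\sum_J\sum_{k\ge0}\frac{2^k\Phi_J}{3^k\eta}\;=\;O(Nr\Lambda^3/\epsilon).\tag{15}$$

In particular, $\log|Z|=O(\Lambda)$, and only $O(\Lambda)$ levels are ever used.

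Keep each $G_{J,t}$ as a polynomial in $t$ and $v$, so that one evaluation costs $O(\Lambda^2)$. A refreshed piece needs $O(1)$ evaluations, at most two new knots, and one range addition of the difference between the new and old details. The current value at a new knot is found from the $O(\Lambda^2)$ stored details covering it, in $O(\Lambda^3)$ time. By Theorem 3.1(b), each piece thus costs $O(\Lambda^3)$.

The coefficients of a term follow from $F\,\partial\log F=\partial F$ in $O(\Lambda^4)$ operations. This bound also covers their conversion to powers of $t$, and the addition and later subtraction of the term.

Finally, a cell need not be inspected at every step. Between activations and expirations, $\Phi_J$ is linear in $t$. The next change of $\lfloor\Phi_J/\eta\rfloor$ can therefore be found by binary search and kept in a priority queue. Level $k$ is due only when all lower levels are due, so this schedules every refresh at $O(\Lambda)$ cost per event.

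The total cost of the pass is $O(Nr\Lambda^6/\epsilon)$. No step uses a future sample. ∎

## C Proof of Proposition 5.1

Shift and scale the two sequences into $[0,1/3]$. Pad the second with $n$ ones on each side, to length $m=3n$. All entries are then multiples of $1/M$ in $[0,1]$, with $M=n^{O(1)}$. It suffices to compute $c_k=\min_{0\le i<n}(a_i+b_{k-i})$ for $n-1\le k<m$.

Let $\xi_j=\cos\phi_j$, with $\phi_j=(2j+1)\pi/(2m)$ and $0\le j<m$, be the Chebyshev nodes. Put $V(\theta)=\prod_j(\theta-\xi_j)$ and $\Gamma=m2^{1-m}$. The nodes are $\Omega(m^{-2})$ apart, and

$$|V'(\xi_j)|=\Gamma/\sin\phi_j,\qquad m\sin\phi_j\ge1 .$$

Take $\sigma=(mM)^{-C}$ for a large constant $C$. Define $0\le\beta_j\le2m^2\sigma$ by

$$\sigma^2+\beta_j^2=\sigma^2(m\sin\phi_j)^4e^{b_j}.$$

The signal has period $N=2m$, with $x_j=\xi_j$ and $x_{m+j}=\xi_j+\beta_j$. Give lag $i<n$ the scale $\sigma^2e^{a_i/2}$, and all other lags the scale $\sigma$. At time $k$, the window holds one full period. The small scales fall exactly on the samples $x_j$ with $0\le k-j<n$. Call these indices $j$ *eligible*.

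Up to an additive constant, the objective is $\log\Pi(\theta)$, where $\Pi$ is the product of $S^2+(x-\theta)^2$ over the window. Write $\approx$ for equality within a factor $1+O(m^3\sqrt\sigma)$. For $\theta=\xi_j+z$ with $|z|\le\sqrt\sigma$,

$$\Pi(\theta)\;\approx\;V'(\xi_j)^4\,(S^2+z^2)\left(\sigma^2+(\beta_j-z)^2\right),$$

where $S$ is the current scale of $x_j$. Put $Y=\Gamma^4m^4\sigma^6$. There are three cases.

**Case I** ($j$ eligible and $|z|\le\sigma^{3/2}$): The logarithmic derivative of the last factor is at most $1/\sigma$ in absolute value. Hence $\Pi(\theta)\approx Y\,(e^{a_{k-j}}+z^2/\sigma^4)\,e^{b_j}$.

**Case II** (all other points within $\sqrt\sigma$ of a node): Here $S^2+z^2\ge\sigma^3$, so $\Pi(\theta)\ge\Gamma^4\sigma^5/2>e^3Y$.

**Case III** (points farther than $\sqrt\sigma$ from every node): Here $\Pi\ge V^4/2$. The function $|V|$ is log-concave between consecutive nodes and monotone outside them. Its infimum over this region therefore occurs at distance $\sqrt\sigma$ from a node. This gives $\Pi(\theta)\ge\Gamma^4\sigma^2/4>e^3Y$.

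Thus $\min\Pi\approx Ye^{c_k}$, with $c_k\le2$. Take $\epsilon=1/(2M)$. For large $C$, every $\epsilon$-solution falls in Case I and satisfies $a_{k-j}+b_j<c_k+1/M$. This forces $a_{k-j}+b_j=c_k$, so the node nearest to the output reveals $c_k$.

The dynamic range is $O(\sigma^{-2})$. Rounding samples and scales to within $\sigma^4$ changes each factor of $\Pi$ by a relative amount $O(\sigma^2)$, which does not affect the argument. ∎
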